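# Tableau cuts for cardinality-constrained linear programs that count the nonbasic variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim, Tawarmalani and Richard described the closed convex hull of the disjunction obtained from K+1 tableau rows whose basic variables violate a cardinality bound K. That disjunction ignores the nonbasic variables of the cardinality constraint. We keep the same rows and count these variables as well, which gives a tighter disjunction with exponentially many terms. If each counted column has at least two positive entries, we show that the nontrivial facets of its closed convex hull are the extreme points of an explicit polyhedron with at most three variables per constraint. The number of constraints is at most cubic in the number of columns and does not depend on K. Any point outside the hull can then be separated by a facet in polynomial time. For an arbitrary tableau, the same results hold for an intermediate relaxation that is at least as tight as the earlier one. Recognizing valid inequalities becomes coNP-complete if a single counted column fails the sign condition, or if one more row, the signs of the basic variables, or upper bounds are retained.

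**Keywords** Cardinality constraints · Disjunctive sets · Tableau cuts · Facets · Separation

**Mathematics Subject Classification** 90C11 · 90C26 · 90C57

## 1 Introduction

A *cardinality-constrained linear program* (CCLP) has the form

$$\max\{c^\top x+\tilde c^\top y \mid Ax+\tilde Ay\le b,\ x\ge0,\ y\ge0,\ \operatorname{card}(x)\le K\},$$

where $\operatorname{card}(x)$ is the number of nonzero components of $x$ and $K\ge1$. Constraints of this kind occur in portfolio selection, location and statistics; see the survey [17]. Cuts in the space of the original variables, which need no indicator variables, are studied in [3,5,7].

When a basic solution of the LP relaxation violates the cardinality constraint, cuts can be read from its tableau. Early examples are the cuts of Ibaraki [12] for complementarity constraints and those of Glover and Klingman [11] for the generalized lattice-point problem.

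The work closest to ours is that of Kim, Tawarmalani and Richard [13]. They select $K+1$ positive basic components of $x$ and require one of them to become nonpositive. This defines a set $Q$ in the space of nonbasic variables. They identify the nontrivial facets of $\operatorname{cl\,conv}(Q)$ with the extreme points of a polyhedron defined by ratios of tableau entries [13, Theorem 1]. They then generate facets that cut off the basic solution, through a transportation problem or a variant of Prim's algorithm [13, Theorems 2 and 4].

Disjunctions of this type were studied earlier by Glover [10], Balas [1], and Sen and Sherali [16]. The two-term case is treated in [14], strengthening by integrality in [6], and reverse convex sets in [18]. Qu and Lee [15] recently obtained a spanning-tree description and facet separation for disjunctions of cross polytopes.

The set $Q$ allows nonbasic components of $x$ to become positive at no cost. In the CCLP, each one that does so forces one more of the selected basic variables to vanish. In this paper, we convexify the set $S\subseteq Q$ that enforces this count. The formulation of Balas [1] for $S$ has exponential size. To our knowledge, neither a compact description of its hull nor a polynomial separation algorithm was known.

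Two ideas that we use have earlier sources. Splitting a multiple-choice set into groups, one of which must vanish, goes back to [2] and was used for cuts in [1,9]. Our simplest cut, inequality (2), can be derived from a version of this device with $K+1$ groups, but Example 1 shows that the device does not give the hull. The use of coefficient ratios and of the dual cone follows [13].

Section 2 summarizes the results. Section 3 introduces the relaxation, and Sect. 4 characterizes its hull. Section 5 treats separation, Sect. 6 compares our cuts with those of [13], and Sect. 7 proves the hardness results. Section 8 concludes.

## 2 Overview of results

Call a column of the selected rows *counted* if its variable is a component of $x$. Call it *deficient* if it is counted and has fewer than two positive entries. Suppose first that $S$ is nonempty and that no column is deficient.

Proposition 2 shows that validity need only be tested on points that use one column with a positive entry. Proposition 3 reduces the test to polynomially many points and rays, each found by a ratio test. This yields our main result, Theorem 1, which identifies the nontrivial facets of $\operatorname{cl\,conv}(S)$ with the extreme points of an explicit polyhedron. When no column is counted, it reduces to Theorem 1 of [13]. Theorem 2 separates an arbitrary point, rather than only the basic solution. Theorem 3 computes a facet without solving a linear program.

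If some columns are deficient, these theorems apply to a set $\hat S$ with $S\subseteq\hat S\subseteq Q$. Its hull satisfies every valid inequality of $S$ whose coefficients on the deficient columns are nonnegative (Corollary 1).

For generic data with more than $K$ counted, nondeficient columns, every nontrivial facet from [13] is strictly dominated (Proposition 4). Finally, Theorem 4 shows that four natural ways of tightening the relaxation further are each intractable unless P = NP.

## 3 A relaxation of the tableau that counts nonbasic variables

Consider a basic feasible solution with $\operatorname{card}(x)>K$. Let $v_l$, $l\in\mathcal L$, be $K+1$ of its positive basic components of $x$. After scaling, their rows read

$$v_l=1-f_l^\top t,\qquad l\in\mathcal L,$$

where $t\ge0$ is the vector of nonbasic variables, indexed by $\mathcal N=\{1,\dots,n\}$. Let $F=(f_{li})$, and let $J\subseteq\mathcal N$ index the counted columns. Put $R(t)=\{l\in\mathcal L\mid f_l^\top t\ge1\}$. The relaxation of [13] is

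$$Q=\{t\in\mathbb R^n_+\mid |R(t)|\ge1\}.$$

A feasible solution of the CCLP has at least $K+1-|R(t)|+\operatorname{card}(t_J)$ positive components of $x$. It therefore belongs to

$$S=S(F,J)=\{t\in\mathbb R^n_+\mid |R(t)|\ge1+\operatorname{card}(t_J)\}.\tag{1}$$

This set is a union of $\binom{|J|+K+1}{K}$ polyhedra, one for each choice of $K$ variables that may be positive. We have $S\subseteq Q$, with equality if $J=\emptyset$. The following fact is immediate from (1).

**Lemma 1** *Suppose that each column $i\in J$ marks at most one row. For every $t\in S$, some row of $R(t)$ is marked by no column $i\in J$ with $t_i>0$.* □

Let $\theta_i$ be the largest entry of column $i$ if $i\notin J$, and its second largest entry if $i\in J$. Order statistics are always taken with multiplicity. Let each counted column mark a row that holds its largest entry. The row $l$ given by Lemma 1 satisfies $1\le f_l^\top t\le\theta^\top t$. Hence

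$$\sum_{i\in\mathcal N}\theta_it_i\ge1\tag{2}$$

is valid for $S$. It dominates the *c-max cut* $\sum_i(\max_lf_{li})t_i\ge1$ of [12,13].

The deficient columns form the set $D=\{j\in J\mid\theta_j\le0\}$. Obtain $\hat F$ from $F$ by replacing one largest entry of each column $j\in D$ with $\theta_j$. Define $\hat S=S(\hat F,J\setminus D)$. The pair $(\hat F,J\setminus D)$ has no deficient column and has the same vector $\theta$.

**Proposition 1** *We have $S\subseteq\hat S\subseteq Q$ and $\hat S\subseteq S+\operatorname{cone}\{e_j\mid j\in D\}$.*

*Proof* The vectors $Ft$ and $\hat Ft$ differ in at most $\operatorname{card}(t_D)$ rows, so $S\subseteq\hat S$. Since $\hat F\le F$, we have $\hat S\subseteq Q$.

Now let $t\in\hat S$, and obtain $t'$ by setting $t_D$ to zero. The columns of $\hat F$ in $D$ are nonpositive, so $Ft'=\hat Ft'\ge\hat Ft$. Also $\operatorname{card}(t'_J)=\operatorname{card}(t_{J\setminus D})$. Thus $t'\in S$. □

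By passing to $\hat S$, we can therefore always arrange the first of the following assumptions. If the second fails, (2) shows that the CCLP is infeasible. Both are in force in Sects. 4–6, except in Corollary 1.

**Assumption 1** Every column $i\in J$ has at least two positive entries.

**Assumption 2** $\theta_i>0$ for some $i\in\mathcal N$.

## 4 A characterization of cl conv(S)

Let $\mathcal N_0=\mathcal N\cup\{0\}$ and $f_{l0}=-1$ for all $l$. Define

$$\mathcal I_+=\{i\in\mathcal N\mid\theta_i>0\},\qquad\mathcal I_-=\mathcal N_0\setminus\mathcal I_+.$$

By Assumption 1, $J\subseteq\mathcal I_+$ and the columns in $\mathcal I_-$ are nonpositive. We regard vectors of $\mathbb R^{\mathcal I_-}$ as vectors of $\mathbb R^{\mathcal N_0}$ by padding them with zeros. A vector $\beta\in\mathbb R^{\mathcal N_0}$ is *valid* if $\beta_0+\sum_{i\in\mathcal N}\beta_it_i\ge0$ for all $t\in S$.

For $i\in\mathcal I_+$, let $\mathcal L_i=\{l\in\mathcal L\mid f_{li}>0\}$. For $l\in\mathcal L_i$ and $s\in\mathbb R_+^{\mathcal I_-}$, set

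$$\rho^i_{lj}=-\frac{f_{lj}}{f_{li}}\ge0\quad(j\in\mathcal I_-),\qquad\rho^i_l(s)=\sum_{j\in\mathcal I_-}\rho^i_{lj}s_j.$$

Let $m_i(s)$ be the smallest of the numbers $\rho^i_l(s)$, $l\in\mathcal L_i$. Let $h_i(s)$ be the smallest of them if $i\notin J$, and the second smallest if $i\in J$. Both functions are continuous and positively homogeneous, and both are positive when $s_0>0$. The function $m_i$ is concave, but $h_i$ need not be.

**Proposition 2** *A vector $\beta$ is valid if and only if, for every $i\in\mathcal I_+$, we have $\beta_i\ge0$ and*

$$\beta^\top s+\beta_ih_i(s)\ge0\qquad\forall s\in\mathbb R_+^{\mathcal I_-}.\tag{3}$$

*Proof* Let $\beta$ be valid, and fix $i\in\mathcal I_+$. Take $s\ge0$ with $s_0=1$, and take $\lambda\ge h_i(s)$. Define $t$ by $t_i=\lambda$, $t_j=s_j$ for $j\in\mathcal I_-\setminus\{0\}$, and zero elsewhere. A row $l\in\mathcal L_i$ belongs to $R(t)$ exactly when $\lambda\ge\rho^i_l(s)$. If $i\notin J$, at least one row does and $\operatorname{card}(t_J)=0$. If $i\in J$, at least two rows do and $\operatorname{card}(t_J)=1$. Thus $t\in S$, and $\beta^\top s+\beta_i\lambda\ge0$.

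Letting $\lambda\to\infty$ gives $\beta_i\ge0$. Taking $\lambda=h_i(s)$ gives (3) for $s_0=1$. Homogeneity and continuity extend it to all $s\ge0$.

Conversely, suppose that the conditions hold, and let $t\in S$. Put $s_0=1$ and $s_j=t_j$ for $j\in\mathcal I_-\setminus\{0\}$. Let $b_l=-\sum_{j\in\mathcal I_-}f_{lj}s_j\ge1$, so that $\rho^i_l(s)=b_l/f_{li}$ for $l\in\mathcal L_i$. Let each $i\in J$ mark a row that attains $m_i(s)$. Then, for every $i\in\mathcal I_+$,

$$\frac{f_{li}}{b_l}\le\frac1{h_i(s)}\qquad\text{unless } i \text{ marks } l.$$

The row $l$ given by Lemma 1 satisfies $\sum_{i\in\mathcal I_+}f_{li}t_i\ge b_l$. Hence $\sum_{i\in\mathcal I_+}t_i/h_i(s)\ge1$. Since $\beta_ih_i(s)\ge0$ for all $i\in\mathcal I_+$,

$$\sum_{i\in\mathcal I_+}\beta_it_i=\sum_{i\in\mathcal I_+}\frac{t_i}{h_i(s)}\,\beta_ih_i(s)\ \ge\ \min_{i\in\mathcal I_+}\beta_ih_i(s)\ \ge\ -\beta^\top s.$$

Thus $\beta$ is valid. □

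We next replace (3) by finitely many inequalities. For $(i,j)\in\mathcal I_+\times\mathcal I_-$, define $w_{ij}=h_i(e_j)$. In particular, $w_{i0}=1/\theta_i$.

For $i\in J$ and $j\in\mathcal I_-$, fix a row $\ell=\ell(i,j)\in\mathcal L_i$ that minimizes $\rho^i_{lj}$. For $k\in\mathcal I_-\setminus\{j\}$, perform the ratio test

$$\tau_{ijk}=\min\left\{\frac{\rho^i_{lj}-\rho^i_{\ell j}}{\rho^i_{\ell k}-\rho^i_{lk}}\ \middle|\ l\in\mathcal L_i,\ \rho^i_{lk}<\rho^i_{\ell k}\right\}\ge0.$$

Let $\mathcal T$ be the set of triples $(i,j,k)$ for which this minimum is over a nonempty set. For these triples, put $w_{ijk}=\rho^i_{\ell j}+\tau_{ijk}\rho^i_{\ell k}$.

Row $\ell$ attains $m_i(e_j+\tau e_k)$ for $0\le\tau\le\tau_{ijk}$, and a second row also attains it at $\tau=\tau_{ijk}$. Therefore

$$h_i(e_j+\tau_{ijk}e_k)=m_i(e_j+\tau_{ijk}e_k)=w_{ijk}.\tag{4}$$

Let $G\subseteq\mathbb R_+^{\mathcal N_0}$ consist of the vectors

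- $e_i$, for $i\in\mathcal I_+$;
- $e_j+w_{ij}e_i$, for $(i,j)\in\mathcal I_+\times\mathcal I_-$;
- $e_j+\tau_{ijk}e_k+w_{ijk}e_i$, for $(i,j,k)\in\mathcal T$.

**Proposition 3** *A vector $\beta$ is valid if and only if $\beta^\top g\ge0$ for all $g\in G$.*

*Proof* Necessity follows from Proposition 2 and (4). For sufficiency, fix $i\in\mathcal I_+$ and write $\varphi(s)=\beta^\top s+\beta_ih_i(s)$. We know that $\beta_i\ge0$ and that $\varphi(e_j)\ge0$ for all $j\in\mathcal I_-$. We must show that $\varphi\ge0$.

A concave, positively homogeneous function that is nonnegative on the generators of a cone is nonnegative on the whole cone. This settles the case $i\notin J$. Let $i\in J$.

*Step 1: $s\in\operatorname{cone}\{e_j,e_k\}$ for some $j\ne k$.* The function

$$h_i+m_i=\min_{l\ne l'}(\rho^i_l+\rho^i_{l'})$$

is concave. Hence $\varphi$ is concave on every convex cone on which $m_i$ is linear. If $(i,j,k)\notin\mathcal T$ or $(i,k,j)\notin\mathcal T$, then one row attains both $m_i(e_j)$ and $m_i(e_k)$. In that case $m_i$ is linear on $\operatorname{cone}\{e_j,e_k\}$, and we are done.

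Otherwise, let $a=e_j+\tau_{ijk}e_k$ and $a'=e_k+\tau_{ikj}e_j$. By (4) and the hypothesis, $\varphi(a)\ge0$ and $\varphi(a')\ge0$. The function $m_i$ is linear on $\operatorname{cone}\{e_j,a\}$ and on $\operatorname{cone}\{a',e_k\}$, so $\varphi\ge0$ on both cones.

On $\operatorname{cone}\{a,a'\}$, we bound $\varphi$ from below by the concave function $\beta^\top s+\beta_im_i(s)$. By (4), this function agrees with $\varphi$ at $a$ and $a'$, so it is nonnegative on the cone. The three cones cover $\operatorname{cone}\{e_j,e_k\}$.

*Step 2: arbitrary $s$.* We may assume that $s$ lies in the unit simplex $\Delta$ of $\mathbb R^{\mathcal I_-}$. Choose distinct rows $l,l'$ with $\rho^i_l(s)=m_i(s)$ and $\rho^i_{l'}(s)=h_i(s)$. The polytope

$$\Pi=\{s'\in\Delta\mid\rho^i_l(s')\le\rho^i_{l'}(s')\}$$

contains $s$. It is a simplex cut by one half-space, so each of its vertices has at most two nonzero components.

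On $\Pi$ we have $h_i\le\rho^i_{l'}$. Thus the linear function $\beta^\top s'+\beta_i\rho^i_{l'}(s')$ is at least $\varphi(s')$ on $\Pi$. By Step 1, it is nonnegative at the vertices of $\Pi$. It is therefore nonnegative at $s$, where it equals $\varphi(s)$. □

Define

$$\mathcal B=\left\{\beta\in\mathbb R^{\mathcal N_0}\ \middle|\ \begin{array}{ll}\beta_j+w_{ij}\beta_i\ge0,&\forall(i,j)\in\mathcal I_+\times\mathcal I_-\\ \beta_j+\tau_{ijk}\beta_k+w_{ijk}\beta_i\ge0,&\forall(i,j,k)\in\mathcal T\\ \beta_0=-1\end{array}\right\}.$$

This system has at most $|\mathcal I_+||\mathcal I_-|^2$ inequalities. It can be computed in $O(K|\mathcal I_+||\mathcal I_-|^2)$ arithmetic operations.

**Theorem 1** *Under Assumptions 1 and 2, the following hold.*

1. *$\operatorname{cl\,conv}(S)=\{t\mid(1,t)\in\operatorname{cone}(G)\}$, and this set is a full-dimensional polyhedron.*
2. *Let $\beta_0=-1$. The inequality $\sum_{i\in\mathcal N}\beta_it_i\ge1$ is valid for $S$ if and only if $\beta\in\mathcal B$. It is facet-defining for $\operatorname{cl\,conv}(S)$ if and only if $\beta$ is an extreme point of $\mathcal B$.*
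3. *Every other facet is defined by a trivial inequality $t_i\ge0$.*

*Proof* Let $C=\operatorname{cone}(G)$. By Proposition 3, the valid vectors form the dual cone $C^*$. The closed convex hull of $S$ is the intersection of its valid half-spaces, and $C^{**}=C$. This gives the formula in Part 1.

The cone $C$ lies in the nonnegative orthant. It is full-dimensional, because the vectors $e_i$ and $e_j+w_{ij}e_i$ span $\mathbb R^{\mathcal N_0}$. Hence the hyperplane $t_0=1$ meets its interior, which completes Part 1. It also follows that the facets of $\operatorname{cl\,conv}(S)$ correspond to the facets of $C$ that are not contained in $t_0=0$. These in turn correspond to the extreme rays of $C^*$ that are not generated by $e_0$.

The constraints of $\mathcal B$ with $j=0$ imply $\beta_i\ge\theta_i>0$ for $i\in\mathcal I_+$. So $\mathcal B=C^*\cap\{\beta_0=-1\}$, and the extreme points of $\mathcal B$ generate exactly the extreme rays of $C^*$ with $\beta_0<0$. This proves Part 2.

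For Part 3, let $\beta$ generate an extreme ray of $C^*$ with $\beta_0\ge0$. All unit vectors belong to $C^*$. So if $\beta\ge0$, then $\beta$ is a multiple of a unit vector, as required.

Suppose instead that $\beta_j<0$ for some $j$. Then $j\in\mathcal I_-\setminus\{0\}$, and $\beta_j+w_{ij}\beta_i\ge0$ forces $\beta_i>0$ for all $i\in\mathcal I_+$. Let $\varepsilon=\min_{i\in\mathcal I_+}\beta_im_i(e_0)>0$. For $s\in\mathbb R_+^{\mathcal I_-}$, put $s'=s-s_0e_0$. Then $h_i(s)\ge h_i(s')+s_0m_i(e_0)$, and so

$$(\beta-\varepsilon e_0)^\top s+\beta_ih_i(s)\ \ge\ \beta^\top s'+\beta_ih_i(s')\ \ge\ 0.$$

By Proposition 2, $\beta-\varepsilon e_0\in C^*$. The decomposition $\beta=(\beta-\varepsilon e_0)+\varepsilon e_0$ contradicts extremality. □

If $J=\emptyset$, then $\mathcal T=\emptyset$ and the $w_{ij}$ are the ratios of [13]. Under the assumptions of that paper, $\mathcal B$ is then its polyhedron $B_2$. For a general tableau, Proposition 1 gives the following.

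**Corollary 1** *Let $(F,J)$ be arbitrary with $S\ne\emptyset$. Theorem 1, applied to $(\hat F,J\setminus D)$, describes the polyhedron $P=\operatorname{cl\,conv}(\hat S)$. We have $S\subseteq P\subseteq\operatorname{cl\,conv}(Q)$. Moreover, $P$ satisfies every valid inequality $\alpha^\top t\ge\gamma$ of $S$ with $\alpha_D\ge0$.* □

**Example 1** We use the matrix of [13, Example 1] without its last column,

$$F=\begin{pmatrix}5&-3&0&1\\3&-1&2&-3\\4&-6&4&-2\\2&-2&-2&0\end{pmatrix},$$

and let $J=\{1,3\}$. Then $\mathcal I_+=\{1,3,4\}$ and $\mathcal I_-=\{0,2\}$. With $\beta_0=-1$, the polyhedron $\mathcal B$ is given by

$$\begin{array}{lll}\beta_1\ge4,&5\beta_2+3\beta_1\ge0,&\beta_1+\beta_2\ge2,\\ \beta_3\ge2,&2\beta_2+3\beta_3\ge0,&2\beta_2+5\beta_3\ge8,\\ \beta_4\ge1,&\beta_2+3\beta_4\ge0.\end{array}$$

The two inequalities on the right come from $\mathcal T$. The extreme points $(\beta_1,\dots,\beta_4)$ are

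$$(4,-1,2,1),\quad(4,-2,\tfrac{12}5,1),\quad(5,-3,\tfrac{14}5,1),\quad(10,-6,4,2).$$

The nontrivial facets of $\operatorname{cl\,conv}(Q)$ found in [13] have coefficients $(5,-\frac53,4,1)$, $(6,-2,4,1)$ and $(9,-3,6,1)$. Our third facet alone dominates all three.

This facet is not valid for any disjunction that groups each counted variable with one basic variable and requires one group to vanish. Indeed, $t_3$ is not grouped with both $v_2$ and $v_3$. Such a disjunction therefore admits $(0,1,1,0)$ or $(0,0,\frac14,0)$, and the facet cuts off both points. □

## 5 Separation and a fast algorithm to generate a facet

We use the theorem of Dadush et al. [4] that a linear program with at most two variables per inequality can be solved in strongly polynomial time.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that $F$ and $\bar t\ge0$ are rational. In polynomial time, one can either determine that $\bar t\in\operatorname{cl\,conv}(S)$ or find a facet-defining inequality violated by $\bar t$. The algorithm is strongly polynomial if $J=\emptyset$.*

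*Proof* Let $p=(1,\bar t)$, and solve

$$\min\{\beta^\top p\mid\beta^\top g\ge0\ \ \forall g\in G,\ \ -1\le\beta_k\le1\ \ \forall k\in\mathcal N_0\}.$$

This program has polynomial size, and [4] applies to it when $J=\emptyset$. By Theorem 1, its value is zero exactly when $\bar t\in\operatorname{cl\,conv}(S)$.

Otherwise, we have $\beta\in C^*$ with $\beta^\top p<0$, and we convert it to an extreme ray in the standard way. The vector $z=\sum_{g\in G}g$ is interior to $C$. Hence $\{\beta\in C^*\mid\beta^\top z=1\}$ is a polytope whose vertices generate the extreme rays of $C^*$. Scale $\beta$ into this polytope.

While $\beta$ is not a vertex, choose $d\ne0$ orthogonal to $z$ and to all $g\in G$ with $\beta^\top g=0$. Choose its sign so that $d^\top p\le0$, and move along $d$ until a new constraint becomes tight. The rank of the tight constraints increases, so there are at most $n$ steps.

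Each step needs one Gaussian elimination and one ratio test. It applies to $\beta$ a linear map whose encoding length is polynomial in that of $G$. This phase is therefore strongly polynomial. The final vertex is violated by $p\ge0$, so it is not a multiple of a unit vector. By Theorem 1, it defines a facet. □

To cut off the basic solution $t=0$, no linear program is needed. Order $\mathcal I_-$ as $j_0=0,j_1,\dots,j_r$. Let $G_a$ consist of those $g\in G$ for which $j_a$ is the last element of $\mathcal I_-$ in the support of $g$. Each $G_a$ is nonempty, since it contains the vectors $e_{j_a}+w_{ij_a}e_i$.

**Algorithm 1**

1. Set $\beta_0=-1$, and set $\beta_i=\theta_i$ for $i\in\mathcal I_+$.
2. For $a=1,\dots,r$, set
$$\beta_{j_a}=\max_{g\in G_a}\Big\{-\frac1{g_{j_a}}\sum_{k\ne j_a}\beta_kg_k\Big\}.$$

Step 2 uses only components of $\beta$ that are already fixed. It follows the pattern of the sequential procedures of [10,16].

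**Theorem 3** *Under Assumptions 1 and 2, Algorithm 1 returns a facet-defining inequality $\sum_{i\in\mathcal N}\beta_it_i\ge1$ of $\operatorname{cl\,conv}(S)$ in $O(K|\mathcal I_+||\mathcal I_-|^2)$ arithmetic operations. It satisfies $\beta_i\le\theta_i$ for all $i\in\mathcal N$, so it dominates (2) and the c-max cut.*

*Proof* The set $G_0$ consists of the vectors $e_0+w_{i0}e_i$, and Step 1 makes their constraints tight. Step 2 satisfies all constraints from $G_a$ and makes one of them tight. Together with $\beta_0=-1$, these tight constraints form a nonsingular triangular system. Thus $\beta$ is an extreme point of $\mathcal B$. Each element of $G$ is examined once, which gives the time bound.

It remains to show that $\beta_j\le\theta_j$ for $j\in\mathcal I_-\setminus\{0\}$. Obtain $\beta'$ from $\beta$ by replacing $\beta_j$ with $\theta_j\le0$. Given $s\in\mathbb R_+^{\mathcal I_-}$, let $s'=s-s_je_j+|\theta_j|s_je_0$. Since $\rho^i_{lj}\ge|\theta_j|\rho^i_{l0}$, we have $h_i(s)\ge h_i(s')$. Also $\beta'^\top s=\beta^\top s'$. Hence $\beta'\in\mathcal B$ by Proposition 2.

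If $\beta_j>\theta_j$, then $2\beta-\beta'\ge\beta$ also lies in $\mathcal B$. This contradicts the extremality of $\beta$. □

## 6 Comparison with the cuts derived from Q

Call $F$ *generic* if there are no distinct rows $l_1,\dots,l_p$ and distinct columns $i_1,\dots,i_p\in J$, with $p\ge2$ and $l_{p+1}=l_1$, such that

$$\prod_{a=1}^pf_{l_ai_a}=\prod_{a=1}^pf_{l_{a+1}i_a}$$

and all entries involved are positive. This excludes a set of matrices of measure zero.

**Proposition 4** *Let $F$ be generic, and let $\alpha^\top t\ge1$ be valid for $Q$. One can strictly decrease all but at most $K$ of the coefficients $\alpha_i$, $i\in J$, simultaneously, and keep the inequality valid for $S$. In particular, if $|J|>K$, no nontrivial facet-defining inequality of $\operatorname{cl\,conv}(Q)$ is facet-defining for $\operatorname{cl\,conv}(S)$.*

*Proof* Rows without a positive entry never belong to $R(t)$. For every other row $l$, LP duality gives $u_l\ge1$ with $u_lf_l\le\alpha$.

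For $i\in J$, let $\alpha'_i>0$ be the second largest of the numbers $u_lf_{li}$, $l\in\mathcal L_i$, and let $i$ mark a row that attains the largest. For $i\notin J$, put $\alpha'_i=\alpha_i$. Then $\alpha'\le\alpha$. For $t\in S$, the row $l$ given by Lemma 1 satisfies $\alpha'^\top t\ge u_lf_l^\top t\ge1$. So $\alpha'^\top t\ge1$ is valid for $S$.

If $i\in J$ and $\alpha'_i=\alpha_i$, then $u_lf_{li}=u_{l'}f_{l'i}>0$ for two distinct rows. Join these rows by an edge labelled $i$. With $K+1$ such edges on the $K+1$ rows, there would be a cycle, possibly of length two. Multiplying the equalities around it would contradict genericity. Finally, if $\alpha'\ne\alpha$, then $(-1,\alpha)$ is not an extreme point of $\mathcal B$. □

The difference cannot in general be recovered by a few rounds of cuts from other bases.

**Example 2** Let $0<\varepsilon<1/(K+1)$. Minimize $y+\sum_lt_l$ over nonnegative variables subject to $\operatorname{card}(v,t)\le K$ and

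$$v_l+t_l+\varepsilon\Big(y+\sum_{l'\ne l}t_{l'}\Big)=1,\qquad l=1,\dots,K+1.$$

At the optimal LP basis, (2) reads $y+\sum_lt_l\ge1/\varepsilon$. This cut closes the whole gap, since $y=1/\varepsilon$, $v=t=0$ is feasible.

For a set $T$ of rows, let $\mu=1/(1+(|T|-1)\varepsilon)$. Put $t_l=\mu$ for $l\in T$ and $v_l=(1-\varepsilon)\mu$ for $l\notin T$, and set all other variables to zero. This gives $2^{K+1}$ LP-feasible points of value at most $K+1$. Their supports are distinct and have size $K+1$.

Each cut of [13], from any basis and in any round, is valid for the disjunction that one of $K+1$ selected variables vanishes. Such a cut removes at most one of the remaining points. Hence at least $2^{K+1}$ of these cuts are needed to raise the bound above $K+1$. □

## 7 Hardness of tighter relaxations

We now drop Assumption 1 and regard $K$ as part of the input. The following lemma is proved in the Appendix.

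**Lemma 2** *From a 3-CNF formula one can construct, in polynomial time, a rational matrix $H$ with at least four rows and the following property. The formula is satisfiable if and only if there is $t\ge0$ such that $Ht$ has at least $\operatorname{card}(t)+2$ positive components.*

**Theorem 4** *For each of the following sets, it is coNP-complete to decide whether a given rational linear inequality is valid.*

1. *The set $S$, when exactly one column is deficient.*
2. *The set $S_2=\{t\ge0\mid|R(t)|\ge2+\operatorname{card}(t_J)\}$, obtained by retaining $K+2$ rows.*
3. *The set $S\cap\{t\mid Ft\le\mathbf 1\}$, obtained by retaining $v\ge0$.*
4. *The set $S\cap[0,1]^n$.*

*Parts 2–4 hold even under Assumption 1.*

*Proof* Each set is a finite union of rational polyhedra. Invalidity is certified by naming one of them and solving a linear program, so all four problems are in coNP.

*Part 2.* Scale the matrix $H$ of Lemma 2 so that its entries lie in $(-1,1)$. Let $f_{li}=1+H_{li}\in(0,2)$ and $J=\mathcal N$. We claim that $\mathbf 1^\top t\ge1$ is valid for $S_2$ exactly when the formula is unsatisfiable.

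If $t\in S_2$ and $\mathbf 1^\top t<1$, then $(Ht)_l=f_l^\top t-\mathbf 1^\top t>0$ for all $l\in R(t)$. So the formula is satisfiable. Conversely, scale a vector given by Lemma 2 so that $\mathbf 1^\top t=1$. Then $f_l^\top t>1$ for at least $\operatorname{card}(t)+2$ rows. A slightly smaller multiple of $t$ lies in $S_2$ and violates the inequality.

*Part 1.* Use the same rows, increase $K$ by one, and append a counted variable $t_*$ whose column is $-\mathbf 1$. This column is the only deficient one. Consider

$$2\cdot\mathbf 1^\top t-2t_*\ge1.\tag{5}$$

Points of $S$ with $t_*=0$ satisfy (5), because $f_{li}<2$. For $t_*>0$, we have $(t,t_*)\in S$ if and only if $t/(1+t_*)\in S_2$.

If the formula is unsatisfiable, such points have $\mathbf 1^\top t\ge1+t_*$, so (5) is valid. If it is satisfiable, take $\bar t\in S_2$ with $\mathbf 1^\top\bar t<1$. The point $((1+t_*)\bar t,t_*)\in S$ violates (5) for large $t_*$.

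*Parts 3 and 4.* Take an instance $a^\top t=b$, $t\in\{0,1\}^n$, of SUBSET SUM with positive integer data; this problem is NP-complete [8]. Let $K=n$ and $J=\mathcal N$, and let the rows of $F$ be $e_1,\dots,e_n$ and $a/b$. Assumption 1 holds, and

$$S=\{t\mid a^\top t\ge b,\ \ t_i\in\{0\}\cup[1,\infty)\ \ \forall i\}.$$

The set in Part 3 consists of the binary vectors with $a^\top t=b$. The set in Part 4 consists of those with $a^\top t\ge b$. In both cases, $a^\top t\ge b+1$ is valid exactly when the instance has no solution. □

Unless P = NP, none of these sets therefore has an analogue of $\mathcal B$ that can be computed in polynomial time. The reductions use exponentially large numbers, so they do not establish hardness in the strong sense.

## 8 Conclusion

Counting the nonbasic variables turns the $(K+1)$-term disjunction of [13] into one with exponentially many terms. When each counted column has two positive entries, its hull is still determined by polynomially many tableau ratios. For other tableaux, the same description applies to a set lying between the two disjunctions. The coefficient polyhedron now has constraints with three variables, and we do not obtain a transportation model for it. We leave open whether separation of arbitrary points is strongly polynomial when $J\ne\emptyset$, and how the cuts perform in computation.

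## A Appendix: Proof of Lemma 2

Let the formula have $q\ge1$ clauses. Let $O$ be its set of literal occurrences, and let $\kappa(i)\in\{1,\dots,q\}$ be the clause of $i\in O$. Write $i\sim i'$ if the two occurrences are complementary literals. Put $\varepsilon=1/(5q^4)$ and $\eta=\varepsilon^{q+1}$.

The variables are $z$ and $t_i$, $i\in O$. For $p=1,\dots,q$, let $d_p=\sum_{\kappa(i)=p}t_i-\varepsilon^pz$. The rows of $H$ are the linear forms

$$A_1=\eta z+\sum_pd_p,\qquad A_2=\eta z-\sum_pp\,d_p,\qquad A_3=\eta z-\sum_p\frac{d_p}p,$$

$$E_i=t_i-(\varepsilon^{\kappa(i)}-\eta)z-\eta^{-1}\sum_{i'\sim i}t_{i'}\qquad(i\in O).$$

All coefficients have polynomial encoding length.

Suppose that the formula is satisfiable. Choose one true occurrence $i$ in each clause and set $t_i=\varepsilon^{\kappa(i)}$. Set the other $t_i$ to zero and $z=1$. Then all $d_p$ vanish. The point has $q+1$ nonzero components, and $q+3$ of the forms equal $\eta>0$.

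Conversely, suppose that at least $\operatorname{card}(z,t)+2$ forms are positive at some $(z,t)\ge0$. Note that $E_i>0$ implies $t_i>0$. If $z=0$, then $A_2,A_3\le0$, and at most $\operatorname{card}(t)+1$ forms are positive. So we may scale to $z=1$. At least $\operatorname{card}(t)+3$ forms are then positive. This forces $A_1,A_2,A_3>0$, and $E_i>0$ whenever $t_i>0$.

From $A_2>0$ we get $t_i<\eta+\sum_pp\,\varepsilon^p<1$ for all $i$. From $E_i>0$, every positive $t_i$ exceeds $\varepsilon^{\kappa(i)}-\eta\ge\eta$. If $i\sim i'$ and both variables were positive, $E_i>0$ would give $t_i>t_{i'}/\eta>1$, a contradiction. The occurrences with $t_i>0$ can therefore all be made true.

It remains to show that every clause contains such an occurrence. Suppose that clause $k$ is the first that does not. Then $d_k=-\varepsilon^k$. For $p<k$ we have $d_p>-\eta$, and for $p>k$ we have $d_p\ge-\varepsilon^p$. Hence $d_p\ge-\varepsilon^{k+1}$ for all $p\ne k$. Define

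$$\phi_p=\frac pk+\frac kp-2-q^{-2}=\frac{(p-k)^2}{pk}-q^{-2}.$$

Then $\phi_k=-q^{-2}$, and $0\le\phi_p\le q$ for $p\ne k$. Using $\eta\le\varepsilon^{k+1}$, we obtain

$$\begin{aligned}0&<(2+q^{-2})A_1+\frac{A_2}k+kA_3\\&=\Big(2+q^{-2}+\frac1k+k\Big)\eta-\sum_p\phi_pd_p\\&\le(q+4)\varepsilon^{k+1}-q^{-2}\varepsilon^k+q(q-1)\varepsilon^{k+1}\\&=\varepsilon^k\big((q^2+4)\varepsilon-q^{-2}\big)\le0.\end{aligned}$$

This contradiction shows that the formula is satisfiable. □
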